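# A Short Proof that Weighted Winrate Improves Consumer Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that consumers choose among several AI models task by task, and sometimes choose wrongly. A leaderboard can reward a producer for how often its model is chosen (winrate), or it can weight each win by the value of the answer (weighted winrate). What do producers build under each reward, and which reward serves consumers better? Donahue and Raghavan proved that a sufficiently strong new model is spread across tasks under winrate, is specialized under weighted winrate, and gives strictly higher consumer welfare in the second case. We prove this theorem in three short steps, using one tangent line and one identity. The argument also lowers the required strength of the new model. We then give a short proof of their companion theorem on improving existing models.

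## 1 Introduction

A consumer with access to several AI models can use a different one for each task, so she benefits when their strengths differ. Producers need not supply such differences. Donahue and Raghavan [1] formalize this tension in a market where consumers choose noisily. Their main theorem says that a strong entrant maximizing winrate equalizes its winrate across tasks, and that consumers are strictly better off if it maximizes weighted winrate instead [1, Theorem 5, with Theorem 4 and Lemma 5].

The obstacle is that winrate is neither convex nor concave in the entrant's values. The proof in [1] first solves the two-task problem. It finds all critical points, separates a degenerate case, computes a second derivative, and determines when its sign changes. A pigeonhole argument then passes to many tasks, and a chain of inequalities compares the two welfare levels.

**Contributions.** We give a proof that treats all tasks at once. Subtracting a linear function from the winrate on each task changes the objective only by a constant, and afterwards a single allocation maximizes every summand. This removes the two-task problem, the second derivative and the pigeonhole argument. The welfare gain is then a sum of products of two factors with the same sign.

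Section 2 recalls the model and Section 3 discusses earlier work. Section 4 derives the formulas we need from the definitions. Section 5 states the main theorem at full strength, together with an extension to smaller budgets. Section 6 treats the welfare guarantee for model replacement [1, Theorem 7]. The proofs use only elementary calculus and assume no result from [1] or elsewhere.

## 2 Model

The model and its terminology are those of [1].

**Task structure:** There are $T\ge2$ tasks. On task $t$, an existing model $i$ either has a value $v_{i,t}\ge0$ or abstains. Sums over $i$ run over the models that answer. As is implicit in [1], some existing model answers each task.

**Aggregation:** On each task the consumer follows the Bradley–Terry–Luce (BTL) rule [2, 3] with temperature $\beta>0$. She picks an answer of value $v$ with probability proportional to $e^{v/\beta}$.

**Consumer welfare and producer incentives:** *Consumer welfare* is the expected value of the picked answer. A model's *winrate* is its probability of being picked, and its *weighted winrate* is that probability times its value. As objectives, all three are summed over tasks.

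**Producer actions:** In *model creation*, an entrant with total value $V>0$ chooses an *allocation* $x\in\mathbb R_{\ge0}^T$ with $\sum_t x_t=V$.

In *model replacement*, the market has two producers $A$ and $B$. Each picks a task on which the derivative of its objective, with respect to its own value, is largest. *Instantaneous consumer welfare* is the sum of the derivatives of consumer welfare with respect to the two chosen values. A producer is in the *non-monotone region* on a task if the derivative of consumer welfare with respect to its value there is negative.

## 3 Related work

**Incentives on leaderboards:** The closest work is [1], to which the model, the mechanism and the results reproved here are due. We know of no other proof of its welfare theorems. The formulas in Section 4 appear there in other notation, and our proof of Theorem 1(b) is their argument in condensed form. Identity (4) is a factored version of their welfare comparison. Our proofs depart from theirs in the two longest steps: the winrate optimization and the replacement theorem. Raman, Fang and Chen [4] also study when winrate competition produces similar models, but their focus is on equilibria with production functions and costs.

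**Allocation with S-shaped returns:** Certifying a non-concave optimum by subtracting a linear term is the Lagrangian method of Everett [5]. In the literature on inequalities it is known as the tangent line trick (see, e.g., [6]). Freeland and Weinberg [7] use tangents to form concave envelopes of S-shaped returns. Fravel, Hildebrand and Travis [8] solve the allocation problem for identical antisymmetric S-shaped returns on a common interval, through KKT conditions and an integer reformulation. The optimality of equal winrates can also be deduced from their Theorem 11 after a change of variables. We claim no novelty for the tangent method. Our observation is that the budget hypothesis of [1] reduces it to the sign of a first derivative.

**Non-monotonicity:** Welfare in a two-model market is governed by the swish function [9], as noted in [1]. The proof there combines two case lemmas with an analysis of the stationary points of the derivative of swish. We instead add two best-response inequalities, a standard step in mechanism design (e.g., [10]), and use a single-crossing argument.

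## 4 Aggregation and consumer welfare

Dividing all values by $\beta$ and setting the temperature to $1$ preserves choice probabilities, best responses and welfare comparisons. We therefore state theorems for general $\beta$ and compute with $\beta=1$. Write
$$\sigma(z)=\frac1{1+e^{-z}},\qquad \sigma'(z)=\sigma(z)\bigl(1-\sigma(z)\bigr)=\frac1{2+2\cosh z}.$$
Note that $\sigma'(z)$ is strictly decreasing in $|z|$.

**Model creation:** The existing models affect task $t$ through two numbers. One is the consumer's utility $u_t$ before entry. The other is
$$\ell_t=\beta\log\sum_i e^{v_{i,t}/\beta},$$
the value at which the entrant wins half of the time. Since $u_t$ is an average of the $v_{i,t}$, and $\ell_t$ is at least their maximum,
$$0\le u_t\le \ell_t. \tag{1}$$
The entrant is picked with probability $p_t(x_t)=e^{x_t}/(e^{x_t}+e^{\ell_t})=\sigma(x_t-\ell_t)$. Conditional on not picking it, the consumer picks each existing model with its original probability. Consumer welfare is therefore
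$$U(x)=\sum_t\bigl[u_t+p_t(x_t)\,(x_t-u_t)\bigr]. \tag{2}$$

The entrant could also abstain where it has value $0$. This strictly lowers its winrate, leaves its weighted winrate unchanged, and raises welfare by $p_t(0)u_t\ge0$. So a winrate maximizer never abstains, and it suffices to prove our comparisons when the entrant answers every task.

**Model replacement:** Let $a_t,b_t$ be the values of $A,B$ on task $t$, and let $d_t=a_t-b_t$. Then $A$ wins with probability $\sigma(d_t)$, and the consumer's utility is $b_t+d_t\sigma(d_t)$. Its derivatives with respect to $a_t$ and $b_t$ are
$$f(d_t)\quad\text{and}\quad 1-f(d_t),\qquad\text{where } f(d)=\sigma(d)+d\,\sigma'(d). \tag{3}$$

## 5 Incentivizing model creation

We now state the main theorem. Proofs for this section are in Appendix A. Put
$$L=\max_t\ell_t,\qquad m=\frac1T\Bigl(V-\sum_t\ell_t\Bigr).$$
Call $x_t-\ell_t$ the entrant's *margin* on task $t$. Every allocation has average margin $m$.

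**Theorem 1** (Donahue and Raghavan). *Suppose that $V>2TL$.*

*(a) The unique allocation maximizing winrate is $x^*_t=\ell_t+m$. It has the same winrate on every task.*

*(b) An allocation maximizes weighted winrate exactly when it puts all value on one task $k$ with $p_k(V)$ maximal.*

*(c) Every allocation that puts all value on one task has strictly higher consumer welfare than $x^*$.*

*In particular, weighted winrate leads to strictly higher consumer welfare than winrate.*

**Producer actions:** The hypothesis is exactly that of [1]. Its role is to keep every feasible margin above $-m$. On that range $\sigma$ lies below its tangent at $m$, even though it is not concave there.

**Impacts on consumer welfare:** For intuition, start at $x^*$ and freeze the consumer's choice probabilities. They are equal across tasks, so moving all value to one task leaves welfare unchanged. Now let the probabilities adjust. The consumer picks the entrant more often on the task where it beats the existing market, and less often where it is worthless. Neither adjustment can hurt her, and the first strictly helps.

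A few more lines extend the result to smaller budgets. This extension is not needed for Theorem 1.

**Proposition 1.** *(a) Theorem 1 holds under the weaker hypothesis*
$$V>\sum_t\ell_t+T\beta\operatorname{arsinh}(L/\beta).$$
*(b) For any $V>0$, suppose that a winrate maximizer $x$ equalizes winrate and is positive on at least two tasks. Then $V\ge\sum_t\ell_t$, and every weighted winrate maximizer has strictly higher consumer welfare than $x$.*

Part (b) shows that the threshold in (a) is tight up to its last term, which grows only logarithmically in $L$.

## 6 Incentivizing model replacement

We turn to small improvements of existing models. The next theorem contains Theorems 6 and 7 of [1], and is proved in Appendix B. As in [1], the winrate benchmark has both producers improving the same task. By part (a), this only requires that they break ties in the same way. Ties under weighted winrate may be broken arbitrarily.

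**Theorem 2** (Donahue and Raghavan). *Consider a market with two producers.*

*(a) They rank the tasks identically under winrate, and in opposite orders under consumer welfare.*

*(b) If weighted winrate gives lower instantaneous consumer welfare than winrate, then one producer is in the non-monotone region on both tasks picked under weighted winrate.*

The idea for (b) is that a welfare loss forces $f$ to decrease between the two picked tasks. However, $f$ can cross a level in $[0,1]$ only upwards.

## 7 Future directions

Identity (4) below holds for every allocation $y$. It shows that $y$ is at least as good for consumers as $x^*$ whenever no $y_t$ lies strictly between $u_t$ and $x_t^*$. This may be useful when values are capped and the entrant must specialize in several tasks. Another direction is replacement with three or more producers, where the welfare derivatives no longer depend on a single gap $d_t$.

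## A Proofs for Section 5

**Proof of Theorem 1.** The hypothesis gives $m\ge V/T-L>L\ge0$. In particular, $x^*$ is an allocation with positive entries.

(a) The margins $z_t=x_t-\ell_t$ of any allocation satisfy $z_t\ge-L>-m$ and sum to $Tm$. So total winrate differs by a constant from $\sum_t h(z_t)$, where
$$h(z)=\sigma(z)-\sigma'(m)\,z.$$
Since $\sigma'(z)$ strictly decreases in $|z|$, the function $h$ strictly increases on $[-m,m]$ and strictly decreases on $[m,\infty)$. Hence $h(z_t)\le h(m)$ for every $t$, with equality throughout exactly when $x=x^*$.

(b) Let $P=\max_t p_t(V)$. Every allocation $y$ has
$$\sum_t y_t\,p_t(y_t)\le\sum_t y_tP=VP.$$
Each $p_t$ is strictly increasing, so equality holds exactly when every task with $y_t>0$ has $y_t=V$ and $p_t(V)=P$.

(c) Let $q=\sigma(m)$ be the common winrate of $x^*$. Any allocation $y$ has the same total as $x^*$, so $\sum_t q\,(x_t^*-u_t)=\sum_t q\,(y_t-u_t)$. Thus (2) gives
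$$U(y)-U(x^*)=\sum_t\bigl(p_t(y_t)-q\bigr)\,(y_t-u_t). \tag{4}$$
Here $q=p_t(x_t^*)$, and $0\le u_t\le x_t^*<V$ by (1) and $T\ge2$. So both factors are positive when $y_t=V$, and both are nonpositive when $y_t=0$. If $y$ puts all value on one task, the sum is therefore positive. ∎

**Proof of Proposition 1.** (a) The hypothesis says that $\sinh m>L$, so $m>0$. Beyond positivity, the proof of Theorem 1 used $m>L$ only to exclude margins $z$ with $-L\le z<-m$. For such $z$, using $\sinh m>m$,
$$\sigma(m)-\sigma(z)>\sigma(m)-\sigma(-m)=2\sigma'(m)\sinh m>\sigma'(m)(m+L)\ge\sigma'(m)(m-z).$$
So $h(z)<h(m)$ for these margins too, and the rest of the proof is unchanged.

(b) Equal winrates mean that $x_t=\ell_t+m$ for all $t$. Suppose that $m<0$. Moving a small amount $\varepsilon>0$ between two positive entries changes total winrate by $\sigma(m+\varepsilon)+\sigma(m-\varepsilon)-2\sigma(m)$. This is positive because $\sigma$ is strictly convex on $(-\infty,0)$, contradicting optimality.

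Hence $m\ge0$, that is, $V\ge\sum_t\ell_t$. Since two entries are positive, (1) now gives $0\le u_t\le x_t<V$ for all $t$. The proofs of Theorem 1(b) and (c) therefore apply with $x$ in place of $x^*$. ∎

## B Proofs for Section 6

**Proof of Theorem 2.** (a) On task $t$, both producers have winrate derivative $\sigma'(d_t)$. By (3), their welfare derivatives sum to $1$. This gives both rankings, and shows that instantaneous consumer welfare under winrate is $1$.

(b) The weighted winrate derivatives of $A$ and $B$ on task $t$ are
$$\sigma(d_t)+a_t\sigma'(d_t)\qquad\text{and}\qquad 1-\sigma(d_t)+b_t\sigma'(d_t).$$
The first minus the second is $f(d_t)+\sigma(d_t)-1$. Suppose that $A$ picks task $j$ and $B$ picks task $k$. The first derivative is largest at $j$ and the second at $k$, so
$$f(d_j)+\sigma(d_j)\ge f(d_k)+\sigma(d_k).$$
Instantaneous consumer welfare is $f(d_j)+1-f(d_k)$. If this is below $1$, then $f(d_j)<f(d_k)$, and the last display forces $d_j>d_k$.

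For every $c\in[0,1]$, the function
$$\frac{f(d)-c}{\sigma'(d)}=d+\frac{1-c}{1-\sigma(d)}-\frac{c}{\sigma(d)}$$
is strictly increasing in $d$, because the last two terms (with their signs) are nondecreasing. It cannot be both nonnegative at $d_k$ and nonpositive at $d_j>d_k$. Hence the interval $[f(d_j),f(d_k)]$ contains no $c\in[0,1]$, so it lies entirely below $0$ or entirely above $1$. By (3), $A$ is in the non-monotone region on both tasks in the first case, and $B$ is in the second. ∎
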